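\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\EE{\mathsf E}
\def\cL{\mathcal L}
\def\cO{\mathcal O}
\def\cR{\mathcal R}

\begin{document}

\title{\textbf{Stochastic nonzero-sum games with finite fuel:\\ reflecting equilibria can cycle around\\ the optimal stopping thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} De Angelis and Ferrari proved that the two thresholds of a Nash equilibrium in a nonzero-sum game of stopping are the reflecting barriers of a Nash equilibrium in a game of singular control with unlimited fuel. We show that this connection need not survive a fuel constraint on one player, even in the limit of large fuel. The state is a Brownian motion with drift, running costs are convex and unit costs of control are constant. We consider equilibria in which the players reflect the state at continuous, fuel-dependent barriers. These barriers solve an implicit planar differential system whose rest points are the threshold equilibria of the game of stopping, and we determine exactly when such a point is a hyperbolic sink or source. We then construct a family of smooth games with a unique threshold equilibrium and, for each amount of fuel, a unique equilibrium in the above class. When two scale parameters are small, the family has a critical unit cost. Below it, the finite-fuel equilibrium converges to the threshold equilibrium as the fuel grows. Above it, the barriers approach a periodic orbit, and the pair of equilibrium costs eventually stays bounded away from the pair given by optimal stopping.

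\medskip
\textbf{MSC2020 subject classification}: 91A15, 91A05, 93E20, 91A55, 60G40, 34C05.

\section{Introduction}

Fuel constraints have been part of singular stochastic control since the work of Bather and Chernoff \cite{BC} and of Bene\v{s}, Shepp and Witsenhausen \cite{BSW}. For a single controller they do not disturb the link with optimal stopping. The probabilistic theory of Karatzas and Shreve \cite{KS} was carried over to finite fuel by Karatzas \cite{K} and by El Karoui and Karatzas \cite{EK}. Moreover, a large stock of fuel is nearly as good as an unlimited one: if the running cost is Lipschitz, truncating the controls shows that the finite-fuel values converge to the unconstrained value.

De Angelis and Ferrari \cite{DF} found a version of the link for two competing agents. In their game one player can push a diffusion up, the other can push it down, and both have unlimited fuel. They associate with it a nonzero-sum game of stopping of the type studied in \cite{DFM}. If the latter has an equilibrium given by thresholds $a_*<b_*$, then reflection at $a_*$ and $b_*$ is an equilibrium of the game of controls, and its values are integrals of the values of the game of stopping. The single-agent theory suggests that the thresholds should still describe the game, at least approximately, when fuel is finite but plentiful.

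In this paper we show that this can fail. We take a Brownian motion with drift, convex running costs and constant unit costs of control, within the assumptions of \cite{DF}. Player 1 has $y$ units of fuel and player 2 is unconstrained. We study \emph{reflecting equilibria}, in which the state is reflected at continuous barriers $a(y)<b(y)$ of bounded variation that depend on the remaining fuel (Definition \ref{def:eq}). Deviations to arbitrary controls are allowed. There are three results.

First, the barriers of every reflecting equilibrium solve an implicit planar differential system in the variable $y$, with initial conditions at $y=0$ and two inequalities. For Lipschitz running costs these conditions are also sufficient (Theorem \ref{thm:char}). The rest points of the system are exactly the threshold equilibria of the game of stopping.

Second, we give necessary and sufficient conditions for a rest point to be a hyperbolic sink, and for it to be a hyperbolic source (Theorem \ref{thm:stab}). A source has a neighbourhood that no reflecting equilibrium ever enters, whatever the amount of fuel. This happens already for quadratic costs, at an equilibrium where a round of best replies contracts errors by a factor of about one hundred (Example \ref{ex:LQ}).

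Third, we solve a family of games of pollution control for all amounts of fuel (Theorem \ref{thm:cycle}). Each game has exactly one threshold equilibrium and exactly one reflecting equilibrium. Fix the unit cost $\kappa\in[3,5]\setminus\{4\}$ of player 2 and take two scale parameters small enough. If $\kappa<4$, the barriers converge to the thresholds as $y\to\infty$. If $\kappa>4$, they approach a periodic orbit. In that case there are arbitrarily large stocks of fuel at which both players do better than in the equilibrium of \cite{DF}, and others at which both do worse. The gap remains a fixed fraction of the total costs as the discount rate tends to zero with the other scale parameter fixed.

The reason is that, by spending fuel, player 1 also moves her opponent's barrier. Constant barriers leave no room for this effect, so the game of stopping does not register it. A small variation of $b$ in $y$ can nevertheless be amplified by the replies it provokes.

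The closest work on finite fuel is that of Guo, Tang and Xu \cite{GTX}. They prove a verification theorem for $N$-player games and construct equilibria with fuel-dependent boundaries when each player steers her own coordinate at no cost of control. Our conditions at the barriers are of the same type as theirs. Finite-fuel games of capacity expansion appear in \cite{CDGL} and \cite{PPV}, and \cite{CDGL} extends the link with optimal stopping to a mean-field setting. For other equilibria of one-dimensional games of singular control without fuel constraints, see \cite{KZ} and \cite{CL}.

A related phenomenon is known in discrete time, with the horizon in place of the fuel. An infinite-horizon equilibrium may be a limit only of approximate finite-horizon equilibria \cite{FL}. Backward induction can cycle in finite Markov games \cite{ZGL}, and cycles of coupled Riccati recursions are studied in \cite{SHK}. We know of no earlier result of this kind for the large-fuel limit of a game of singular control. Our statements of uniqueness and non-approximation concern reflecting equilibria only; we make no claim about discontinuous barriers or history-dependent punishments.

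Section \ref{sec:set} describes the two games. Section \ref{sec:main} contains the characterisation and the stability criterion, and Section \ref{sec:poll} the family of examples. Auxiliary proofs are in the appendix.

\section{Setting}\label{sec:set}

\subsection{The underlying diffusion}

Let $W$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. A \emph{control} is an adapted, right-continuous, nondecreasing process that vanishes at time $0-$. Player 1 has fuel $y\ge0$ and uses a control $\nu\le y$. Player 2 uses an arbitrary control $\xi$. The state and the remaining fuel are
\[
X_t=x+\mu t+\sqrt2\,W_t+\nu_t-\xi_t,\qquad Y_t=y-\nu_t,
\]
where $\mu\in\RR$. We fix a discount rate $r>0$ and write $\cL u:=u''+\mu u'-ru$. On functions of several variables, $\cL$ acts in $x$.

Let $\gamma,\theta>0$ be determined by $\theta-\gamma=\mu$ and $\gamma\theta=r$. Two solutions of $\cL u=0$ are
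\[
S(t):=\frac{e^{\gamma t}-e^{-\theta t}}{\gamma+\theta},\qquad C(t):=\frac{\theta e^{\gamma t}+\gamma e^{-\theta t}}{\gamma+\theta}.
\]
They satisfy $S(0)=0$, $S'(0)=C(0)=1$, $S'>0$, $C=S'+\mu S>0$ and $C'=rS$. For $d>0$ we set
\begin{equation}\label{T}
T(d):=\frac{rS(d)}{S'(d)}=-\frac{rS(-d)}{C(-d)}>0 .
\end{equation}

\subsection{The game of controls}

The players minimise, respectively,
\[
\EE\Big[\int_0^\infty e^{-rt}f_1(X_t)dt+\alpha_1\int_{[0,\infty)}e^{-rt}d\nu_t\Big],\qquad
\EE\Big[\int_0^\infty e^{-rt}f_2(X_t)dt+\alpha_2\int_{[0,\infty)}e^{-rt}d\xi_t\Big].
\]
Put $h_1:=-f_1'-r\alpha_1$ and $h_2:=f_2'-r\alpha_2$. The following is in force throughout.

\begin{ass}\label{ass}
For $i=1,2$ we have $\alpha_i>0$, and $f_i:\RR\to[0,\infty)$ is smooth, convex and of polynomial growth. The function $h_i$ has exactly one zero $\hat x_i$, and $\hat x_1<\hat x_2$.
\end{ass}

Thus $h_1$ is positive to the left of $\hat x_1$ and negative to the right, while $h_2$ has the opposite signs around $\hat x_2$. We shall often use
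\[
I_i(c,x):=\int_c^xS(x-u)h_i(u)\,du,\qquad I_i':=\partial_xI_i .
\]
The function $I_i(c,\cdot)$ is the solution of $\cL u=h_i$ with $u(c)=u'(c)=0$. Note also that $\partial_cI_i(c,x)=-S(x-c)h_i(c)$.

Fix $\bar y\in(0,\infty)$. A \emph{reflecting profile} on $[0,\bar y]$ is a pair of continuous functions $a<b$ of bounded variation such that $A(y):=y+a(y)$ is strictly increasing. The last condition ensures that reflection at $a$ needs no jumps after time zero. We extend $A^{-1}$ by the value $0$ below $A(0)$ and by $\bar y$ above $A(\bar y)$.

The strategy of player 1 is to keep $X\ge a(Y)$ with minimal effort while her fuel lasts. Her pushes do not change $X+Y$, so her reply to a control $\xi$ is given by
\begin{equation}\label{R1}
Y_t=y\wedge A^{-1}\Big(\inf_{s\le t}\big(x+y+\mu s+\sqrt2\,W_s-\xi_s\big)\Big).
\end{equation}
The strategy of player 2 is to keep $X\le b(Y)$ with minimal effort. Her reply to $\nu$ is
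\begin{equation}\label{R2}
\xi_t=\sup_{s\le t}\big(x+\mu s+\sqrt2\,W_s+\nu_s-b(Y_s)\big)^+ .
\end{equation}
By Lemma \ref{lem:cost} below, \eqref{R1}--\eqref{R2} have a unique joint solution, called the \emph{outcome}. We denote its cost to player $i$ by $V_i(x,y)$.

\begin{definition}\label{def:eq}
A reflecting profile is a \emph{reflecting equilibrium} if the following holds for all $(x,y)\in\RR\times[0,\bar y]$. Every control $\nu\le y$, answered by \eqref{R2}, costs player 1 at least $V_1(x,y)$. Every control $\xi$, answered by \eqref{R1}, costs player 2 at least $V_2(x,y)$.
\end{definition}

As in the proof of \cite[Theorem 3.1]{DF}, the opponent of a deviating player keeps her feedback rule.

To compute $V_i$, let $c_1:=0$, $c_2:=\alpha_2$ and
\[
U_i(x;p,b):=p\,C(x-b)+c_iS(x-b)-\int_b^xS(x-u)f_i(u)\,du .
\]
This is the solution of $\cL U+f_i=0$ with $U(b)=p$ and $U'(b)=c_i$. With $m_i:=f_i(b)+\mu c_i-rp$ we have
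\begin{equation}\label{dU}
U_i''(b)=-m_i,\qquad \partial_pU_i=C(x-b),\qquad \partial_bU_i=m_iS(x-b)-c_iC(x-b).
\end{equation}

\begin{lemma}\label{lem:cost}
A reflecting profile has a unique outcome. If $a(y)\le x\le b(y)$, or if $y=0$ and $x\le b(0)$, then $V_i(x,y)=U_i(x;p_i(y),b(y))$. Here $p_i$ is the unique continuous function of bounded variation that solves the linear Stieltjes equation
\begin{equation}\label{stj}
C(a-b)\,(dp_i-c_i\,db)+m_iS(a-b)\,db=\big(U_i'(a;p_i,b)+\alpha_i-c_i\big)\,dy,
\end{equation}
with $m_i=f_i(b)+\mu c_i-rp_i$, and with the initial condition
\begin{equation}\label{init}
m_i=\int_{-\infty}^{b}e^{\theta(u-b)}f_i'(u)\,du-\gamma c_i\qquad\text{at }y=0 .
\end{equation}
Whenever $(p,b)$ satisfies the identity in \eqref{init}, the function $U_i'(\cdot\,;p,b)$ has polynomial growth on $(-\infty,b]$, and it is bounded there if $f_i'$ is bounded.
\end{lemma}

\subsection{The game of stopping}

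Let $X^0_t:=x+\mu t+\sqrt2\,W_t$. In the game of stopping the players choose stopping times $\tau_1,\tau_2$ and minimise, respectively,
\begin{align*}
&\EE\Big[\alpha_1e^{-r\tau_1}\mathbf 1_{\{\tau_1<\tau_2\}}-\int_0^{\tau_1\wedge\tau_2}e^{-rt}f_1'(X^0_t)dt\Big],\\
&\EE\Big[\alpha_2e^{-r\tau_2}\mathbf 1_{\{\tau_2\le\tau_1\}}+\int_0^{\tau_1\wedge\tau_2}e^{-rt}f_2'(X^0_t)dt\Big].
\end{align*}
This is the running-cost formulation of \cite[Section 4]{DF}. In the notation of that paper, $L_i(x)=(-1)^{i+1}\EE\int_0^\infty e^{-rt}f_i'(X_t^0)dt$ and $G_i=L_i+\alpha_i$. Hence $\cL G_i=h_i$, and Assumption \ref{ass} implies the assumptions of \cite[Sections 2 and 3.1]{DF}.

We call a pair of real numbers $a_*<b_*$ a \emph{threshold equilibrium} if the entry times of $X^0$ into $(-\infty,a_*]$ and $[b_*,\infty)$ form a Nash equilibrium for every $x$. The next lemma is the smooth-fit system of \cite{DFM} in our notation. A proof is included in the appendix.

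\begin{lemma}\label{lem:stop}
A pair $a_*<b_*$ is a threshold equilibrium if and only if
\begin{equation}\label{sf}
I_1(a_*,b_*)=\alpha_1,\qquad I_2(b_*,a_*)=\alpha_2 .
\end{equation}
In that case $a_*<\hat x_1$ and $b_*>\hat x_2$. On $[a_*,b_*]$ the equilibrium costs are $v_1=\alpha_1-I_1(a_*,\cdot)$ and $v_2=\alpha_2-I_2(b_*,\cdot)$.
\end{lemma}

Given a threshold equilibrium, \cite[Theorem 3.1]{DF} states that reflection at $a_*$ and $b_*$ is an equilibrium of the game of controls with unlimited fuel, and that its costs $V_i^*$ satisfy $(V_1^*)'=-v_1$ and $(V_2^*)'=v_2$. Since $\cL V_i^*+f_i=0$ between the thresholds, \eqref{dU} gives
\begin{equation}\label{Vstar}
V_i^*=U_i(\cdot\,;p_i^*,b_*)\ \text{ on }[a_*,b_*],\qquad rp_1^*=f_1(b_*)+I_1'(a_*,b_*),\quad rp_2^*=f_2(b_*)+\mu\alpha_2 .
\end{equation}

\section{The main results}\label{sec:main}

On the open set $\cO:=\{(a,b):a<b,\ b>\hat x_2\}$ we define
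\[
F(a,b):=\frac{r\,(\alpha_2-I_2(b,a))}{h_2(b)\,C(a-b)},\qquad \Pi(a,b):=I_1(a,b)-\alpha_1,
\]
\[
N(a,b):=-I_1'(a,b),\qquad M:=\frac{N}{1+F}.
\]
Since $h_2$ is nondecreasing, $rI_2(b,a)\le h_2(b)(C(a-b)-1)$. Hence $1+F>0$ on $\cO$, and $M$ is smooth there. We also define $b_0$ and $m_0$ by
\[
\int_{-\infty}^{b_0}e^{\theta u}h_2(u)\,du=0,\qquad m_0:=\int_{-\infty}^{b_0}e^{\theta(u-b_0)}f_1'(u)\,du .
\]
The first equation has exactly one root, and $b_0>\hat x_2$.

\begin{theorem}\label{thm:char}
Every reflecting equilibrium $(a,b)$ on $[0,\bar y]$ takes values in $\cO$ and has the following properties.
\begin{itemize}
\item[(i)] The function $b$ is $C^1$, with $b'=F(a,b)$ and $b(0)=b_0$.
\item[(ii)] The function $m:=M(a,b)$ is $C^1$, with $(m-f_1(b))'=r\,\Pi(a,b)$ and $m(0)=m_0$.
\item[(iii)] $I_1(a,b)\ge0$ and $I_2(b,a)\ge0$.
\end{itemize}
Its costs are given by Lemma \ref{lem:cost} with
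\begin{equation}\label{p}
rp_1=f_1(b)-M(a,b),\qquad rp_2=f_2(b)+\mu\alpha_2 .
\end{equation}
Conversely, if $f_1'$ and $f_2'$ are bounded, every reflecting profile with values in $\cO$ that satisfies (i)--(iii) is a reflecting equilibrium.
\end{theorem}

\begin{proof}
Steps 1 and 2 prove necessity, and Steps 3--5 prove sufficiency.

\smallskip
\emph{Step 1.} Fix $y$ and write $a=a(y)$, $b=b(y)$ and $U=U_2(\cdot\,;p_2(y),b)$. Let $\beta>a$ and $a<x<\beta\wedge b$. Player 2 may reflect at $\beta$ until $X$ first reaches $a$, and follow the outcome afterwards. The cost of doing so solves $\cL u+f_2=0$ with $u(a)=U(a)$ and $u'(\beta)=\alpha_2$. It therefore equals
\[
U(x)+\big(\alpha_2-U'(\beta)\big)\frac{S(x-a)}{S'(\beta-a)} .
\]
Hence $U'\le\alpha_2$ on $[a,\infty)$. Equality holds at $b$, so $m_2=-U''(b)=0$, which is the second formula in \eqref{p}.

It follows that $\alpha_2-U'=I_2(b,\cdot)$, and so $I_2(b,a)\ge0$. This forces $b>\hat x_2$, for otherwise $h_2<0$ on $(a,b)$ and $I_2(b,a)<0$. Now \eqref{stj} reads $C(a-b)h_2(b)\,db=r(\alpha_2-I_2(b,a))\,dy$, and \eqref{init} reads $b(0)=b_0$. This proves (i).

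\smallskip
\emph{Step 2.} Since $b$ is $C^1$, equation \eqref{stj} for $i=1$ becomes $p_1'=H(y,p_1,a(y))$, where
\[
H(y,p,x):=\frac{\alpha_1+U_1'(x;p,b)-(f_1(b)-rp)\,b'\,S(x-b)}{C(x-b)},\qquad b=b(y).
\]
For $\eta\in C^1(\RR)$ and small $|\varepsilon|$, the pair $(a+\varepsilon\,\eta\circ A,\,b)$ is again a reflecting profile. The control of player 1 in its outcome is a deviation against $b$. Her cost from $(b(\bar y),\bar y)$ is the value at $\bar y$ of the solution of the perturbed equation, whose initial value is unchanged. This cost is minimal at $\varepsilon=0$, so
\[
\int_0^{\bar y}\exp\Big(\int_s^{\bar y}H_p\Big)\,H_x\big(s,p_1(s),a(s)\big)\,\eta(A(s))\,ds=0 .
\]
As $A$ is strictly increasing, the functions $\eta\circ A$ are dense in the continuous functions on $[0,\bar y]$. Thus $H_x(y,p_1(y),a(y))=0$ for all $y$.

For fixed $y$, consider
\[
C(x-b)\big(H(y,p_1,x)-p_1'\big)=\alpha_1+U_1'(x;p_1,b)-m_1b'S(x-b)-p_1'C(x-b).
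\]
This function of $x$ solves $\cL u=h_1$ and vanishes at $a$ together with its derivative. So it equals $I_1(a,x)$. Evaluating it and its derivative at $x=b$ gives
\begin{equation}\label{atb}
I_1(a,b)=\alpha_1-p_1',\qquad I_1'(a,b)=-m_1(1+b').
\end{equation}
Hence $m_1=M(a,b)$. Together with \eqref{init}, this yields (ii) and the first formula in \eqref{p}.

Finally, from $(b(y),y)$ player 1 may spend $\varepsilon\le y$ at once and then follow the outcome. Since $b'>-1$, the reply \eqref{R2} brings the state to $(b(y-\varepsilon),y-\varepsilon)$. So $p_1(y)\le\alpha_1\varepsilon+p_1(y-\varepsilon)$, and therefore $p_1'\le\alpha_1$. By \eqref{atb}, this completes (iii).

\smallskip
\emph{Step 3.} Suppose now that (i)--(iii) hold and that $f_1',f_2'$ are bounded. Define $p_i$ by \eqref{p} and set $u_i(x,y):=U_i(x;p_i(y),b(y))$ for all $x\in\RR$. Then \eqref{atb} holds. Comparing Cauchy data at $x=b(y)$ gives
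\begin{equation}\label{ids}
\alpha_1+\partial_xu_1-\partial_yu_1=I_1(a(y),x),\qquad \alpha_2-\partial_xu_2=I_2(b(y),x).
\end{equation}
By \eqref{dU} we have $r\,\partial_yu_2=h_2(b)C(x-b)b'$, so (i) gives
\begin{equation}\label{obl}
\partial_xu_2=\partial_yu_2\qquad\text{at }x=a(y).
\end{equation}
These identities show that $p_1,p_2$ solve \eqref{stj}--\eqref{init}. Thus $V_i=u_i$ on the set described in Lemma \ref{lem:cost}.

\smallskip
\emph{Step 4.} We check that player 1 cannot gain. By (iii) and Lemma \ref{lem:sign}, we have $a(y)<\hat x_1$ and $I_1(a(y),\cdot)\ge0$ on $[a(y),b(y)]$.

For $x\le b(y)$, let $y^\circ:=y\wedge A^{-1}(x+y)$ and $x^\circ:=x+y-y^\circ$. This is the state after her initial push. By \eqref{ids},
\begin{equation}\label{V1}
V_1(x,y)=\alpha_1(y-y^\circ)+u_1(x^\circ,y^\circ)=u_1(x,y)+\int_0^yI_1\big(a(s),(x+y-s)\wedge a(s)\big)\,ds .
\end{equation}
The right-hand side is of class $C^{2,1}$. Indeed, the integrand has a locally Lipschitz derivative in $x$, and the second derivative of the integral is the continuous function $\int_{y^\circ}^yI_1''(a(s),x+y-s)\,ds$.

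On $\{x\le a(y)\}$ the function $V_1-\alpha_1y$ depends only on $x+y$. So the first two $x$-derivatives of $V_1$ at $(x,y)$ equal those of $u_1$ at $(x^\circ,y^\circ)$. It follows that
\[
\cL V_1+f_1=\int_x^{x^\circ}h_1(u)\,du\ge0,\qquad x\le b(y).
\]
For $x\ge b(y)$ we have $V_1(x,y)=p_1(y)$. Hence $V_1$ is $C^1$ on $\RR\times[0,\bar y]$, with
\[
\alpha_1+\partial_xV_1-\partial_yV_1=I_1\big(a(y),(x\vee a(y))\wedge b(y)\big)\ge0,\qquad \partial_xV_1=0\ \text{ for }x\ge b(y).
\]

Let $\nu$ be a control of finite cost, answered by \eqref{R2}. Then $X_t\le b(Y_t)$ for all $t\ge0$, and $\xi$ increases only when equality holds. A jump, including one at time zero, consists of a move by $(\Delta\nu_t,-\Delta\nu_t)$, possibly followed by a horizontal move inside $\{x\ge b(y)\}$. It therefore lowers $V_1$ by at most $\alpha_1\Delta\nu_t$. The derivative $\partial_xV_1$ is bounded, so It\^o's formula gives
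\[
V_1(x,y)\le\EE\Big[\int_0^te^{-rs}f_1(X_s)ds+\alpha_1\int_{[0,t]}e^{-rs}d\nu_s+e^{-rt}V_1(X_t,Y_t)\Big].
\]
Finite cost implies $e^{-rt}\EE\nu_t\to0$. The reply $\xi_t$ exceeds $\nu_t+\sup_{s\le t}|\mu s+\sqrt2W_s|$ by at most a constant, and $V_1$ has linear growth. So the last term vanishes in expectation as $t\to\infty$, as required.

\smallskip
\emph{Step 5.} Let $\xi$ be a control of finite cost, answered by \eqref{R1}. The state then lies in $\mathcal D:=\{x\ge a(y)\}\cup\{y=0\}$ for all $t\ge0$. A starting point outside $\mathcal D$ produces the same process as $(x^\circ,y^\circ)$, so we may assume $(x,y)\in\mathcal D$. On $\mathcal D$,
\[
V_2(x,y)=u_2(x\wedge b(y),y)+\alpha_2(x-b(y))^+ .
\]
The right-hand side is of class $C^{2,1}$ because $m_2=0$. It satisfies
\[
\cL V_2+f_2=\int_{b(y)}^{x\vee b(y)}h_2(u)\,du\ge0 .
\]
Also $\partial_xV_2\le\alpha_2$ on $\mathcal D$, by \eqref{ids}, (iii) and Lemma \ref{lem:sign}.

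The continuous part of $\nu$ increases only when $X=a(Y)$, so by \eqref{obl} it does not contribute to It\^o's formula. In a jump the state moves left to the graph of $a$, then along that graph, then along $\{y=0\}$, and it stops once $x+y$ has dropped by $\Delta\xi_t$. On each piece $dV_2=\partial_xV_2\,d(x+y)$, by \eqref{obl} in the case of the graph. So the jump lowers $V_2$ by at most $\alpha_2\Delta\xi_t$. We conclude with It\^o's formula as in Step 4, exchanging the roles of $\nu$ and $\xi$.
\end{proof}

Wherever $M_a\ne0$, the implicit function theorem shows that $a$ is $C^1$, and the differential equations in (i) and (ii) become
\begin{equation}\label{ode}
M_a\,a'=r\Pi+\big(f_1'(b)-M_b\big)F,\qquad b'=F .
\end{equation}
The constant solutions of the differential equations in (i) and (ii) are given by $F=\Pi=0$, which is \eqref{sf}. Thus \emph{the rest points are exactly the threshold equilibria of the game of stopping}.

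We record the derivatives needed below. With $d=b-a$ and $T=T(d)$,
\begin{equation}\label{der}
\begin{gathered}
\Pi_a=-S(d)h_1(a),\qquad \Pi_b=-N,\qquad N_a=S'(d)h_1(a),\\
N_b=f_1'(b)-r\Pi-\mu N,\qquad F_b=-(1+F)T-F\,h_2'(b)/h_2(b).
\end{gathered}
\end{equation}

\subsection{On the stability of threshold equilibria}

Let $(a_*,b_*)$ be a threshold equilibrium, $d=b_*-a_*$ and $T=T(d)$. The two equations in \eqref{sf} define the players' best-reply curves. Their slopes $da/db$ and $db/da$ at $(a_*,b_*)$ are
\[
s_1=\frac{I_1'(a_*,b_*)}{S(d)h_1(a_*)},\qquad s_2=\frac{I_2'(b_*,a_*)}{S(-d)h_2(b_*)} .
\]
So $K:=s_1s_2$ is the derivative of one round of best replies in the game of stopping.

\begin{theorem}\label{thm:stab}
We have $M_a(a_*,b_*)\ne0$ if and only if $r+KT^2\ne0$. In that case the eigenvalues of the linearisation of \eqref{ode} at $(a_*,b_*)$ are the roots $s$ of
\begin{equation}\label{char}
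(r+KT^2)\,s^2+T(2r+\mu TK)\,s+rT^2(1-K)=0,
\end{equation}
and the following hold.
\begin{itemize}
\item[(a)] Both eigenvalues have negative real part if and only if
\[
-\frac{2r}{T\max\{\mu,2T\}}<K<1 .
\]
\item[(b)] Both eigenvalues have positive real part if and only if
\begin{equation}\label{source}
\mu>2T\qquad\text{and}\qquad-\frac{r}{T^2}<K<-\frac{2r}{\mu T}.
\end{equation}
\item[(c)] Under \eqref{source} there is a neighbourhood $\mathcal U$ of $(a_*,b_*)$ such that $(a(y),b(y))\notin\mathcal U$ for every $\bar y$, every reflecting equilibrium on $[0,\bar y]$ and every $y\le\bar y$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\ell:=S(d)h_1(a_*)>0$ and $w:=r+KT^2$. At the rest point, \eqref{T} and \eqref{der} give
\[
F_a=Ts_2,\quad F_b=-T,\quad N=-s_1\ell,\quad M_a=\ell w/T,\quad f_1'(b_*)-M_b=(\mu-T)N .
\]
If $w\neq0$, the Jacobian matrix of \eqref{ode} is therefore
\[
T\begin{pmatrix}-\big(r+(\mu-T)TK\big)/w & s_1\big(r+(\mu-T)T\big)/w\\ s_2&-1\end{pmatrix}.
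\]
Its trace is $-T(2r+\mu TK)/w$ and its determinant is $rT^2(1-K)/w$. This gives \eqref{char}.

If $w<0$, then $K<0$ and the determinant is negative. So both (a) and (b) require $-r/T^2<K<1$, and the sign of $2r+\mu TK$ decides between them. From $C=S'+\mu S>0$ we get $\mu T>-r$. Hence this sign is positive when $\mu\le0$ and $K<1$. When $\mu>0$ it is the sign of $K+2r/(\mu T)$. Parts (a) and (b) follow.

For (c), we first show that $(a_*,b_*)$ does not satisfy the initial conditions $b=b_0$, $M=m_0$. If it did, then by Lemma \ref{lem:cost} the function $U_1'(\cdot\,;p_1^*,b_*)=I_1(a_*,\cdot)-\alpha_1$ would have polynomial growth at $-\infty$. But for $x<a_*$ we have $rI_1(a_*,x)\ge h_1(a_*)(C(x-a_*)-1)$, which grows exponentially.

By (b) and Lyapunov's matrix equation, there is a positive definite quadratic form $Q$, centred at $(a_*,b_*)$, whose derivative along \eqref{ode} is positive in a punctured neighbourhood of that point. Choose $\mathcal U=\{Q\le\varepsilon\}$ inside this neighbourhood, so small that $M_a\neq0$ on $\mathcal U$ and no point of $\mathcal U$ satisfies the initial conditions. A reflecting equilibrium is a continuous curve that starts outside $\mathcal U$. Near a first entrance into $\mathcal U$ it would solve \eqref{ode}, so $Q$ would be strictly increasing there. This is impossible.
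\end{proof}

\begin{example}\label{ex:LQ}
Take $\mu=1$ and
\[
f_1(x)=\tfrac12(x-3)^2,\qquad f_2(x)=\tfrac12(x-5)^2,\qquad\alpha_1=2+4e^{-6},\qquad\alpha_2=18 .
\]
The system \eqref{sf} depends smoothly on $r$ up to $r=0$, where $S(t)=1-e^{-t}$, $h_1(x)=3-x$ and $h_2(x)=x-5$. At $r=0$, direct integration gives
\[
I_1(0,6)=\alpha_1,\qquad I_1'(0,6)=-\alpha_1,\qquad I_2(6,0)=18,\qquad I_2'(6,0)=-6 .
\]
So $(0,6)$ solves \eqref{sf}, with
\[
K=-\frac{2\alpha_1}{(1-e^{-6})(e^6-1)}\approx-0.01 .
\]
Since $K\ne1$, the implicit function theorem gives a threshold equilibrium near $(0,6)$ for small $r>0$. As $r\to0$ we have $T/r\to e^6-1$. Hence $T\to0$, $KT^2/r\to0$ and $KT/r\to-2\alpha_1/(1-e^{-6})<-4$. Thus \eqref{source} holds for all small $r$, and the barriers of reflecting equilibria never come close to these thresholds.
\end{example}

\section{A game of pollution control with a limited budget}\label{sec:poll}

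Theorem \ref{thm:stab} is local. It does not say whether reflecting equilibria exist for large fuel, or how they behave away from the thresholds. We now answer both questions for a family of games.

The interpretation follows \cite[Section 4]{DF}, here with arithmetic dynamics. Player 1 is a firm with a single-peaked profit $-f_1$ and a limited budget for expanding capacity. Player 2 is a planner who caps capacity and whose disutility $f_2$ is nondecreasing.

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and is strictly increasing in between. Let $\Lambda:=20000$; we only use that $\Lambda>6e^8$. Fix a bounded, smooth, nonincreasing function $k$ with
\[
k(z)=1+e^{-z}+\Lambda\,\chi(-1-z)\qquad\text{for }z\ge-4,
\]
and put $\bar k(z):=\int_0^zk(v)dv$. Define $\lambda$ by $\lambda\int_{-1}^0e^u\chi(u+1)du=2$. Then $\lambda>3$.

The family has parameters $\kappa\in[3,5]$ and small $\delta,\rho>0$. Set
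\[
r:=\rho\delta,\qquad\mu:=1-r,\qquad\alpha_2:=\kappa,\qquad D:=\log(1/\delta),
\]
so that $\gamma=r$ and $\theta=1$. The running costs are determined by $\min f_i=0$ and
\[
f_1'(x)=\lambda\,\chi(x+1)-k(x+D),\qquad f_2'(x)=\chi(x/r).
\]
They are smooth, convex and Lipschitz, and $h_2$ has a single zero $\hat x_2\in(0,r)$.

For $a<0$, the function $b\mapsto I_2(b,a)$ decreases from $0$ on $[a,\hat x_2]$ and then increases to $+\infty$. So there is a unique $\beta(a)>a$ with $I_2(\beta(a),a)=\kappa$. We put $a_*:=-D$ and $b_*:=\beta(a_*)$, and we define $\alpha_1$ by
\begin{equation}\label{alpha}
\alpha_1\,C(b_*-a_*)=-\int_{a_*}^{b_*}S(b_*-u)f_1'(u)\,du .
\end{equation}
This is equivalent to $I_1(a_*,b_*)=\alpha_1$.

\begin{theorem}\label{thm:cycle}
Fix $\kappa\in[3,5]\setminus\{4\}$. There exist $\varepsilon,c>0$ such that, for all $\delta,\rho\in(0,\varepsilon)$, Assumption \ref{ass} is satisfied and the following hold.
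\begin{itemize}
\item[(a)] The pair $(a_*,b_*)$ is the only threshold equilibrium of the game of stopping.
\item[(b)] For every $\bar y>0$ there is exactly one reflecting equilibrium on $[0,\bar y]$. It is the restriction of a single pair $(a,b)$ defined on $[0,\infty)$.
\item[(c)] If $\kappa<4$, then $(a(y),b(y))\to(a_*,b_*)$ as $y\to\infty$, and $V_i(x,y)\to V_i^*(x)$ for $x\in(a_*,b_*)$ and $i=1,2$.
\item[(d)] If $\kappa>4$, then the set of limit points of $(a(y),b(y))$ as $y\to\infty$ is a nonconstant periodic orbit of \eqref{ode}. Moreover,
\begin{gather}
\liminf_{y\to\infty}a(y)\le a_*-c,\qquad\limsup_{y\to\infty}a(y)\ge a_*+c,\label{osc}\\
\liminf_{y\to\infty}\ \max_{i=1,2}\big|V_i(0,y)-V_i^*(0)\big|\ge\frac{c\,\delta}{r},\label{gap}
\end{gather}
and there are sequences $y_n^+,y_n^-\to\infty$ such that
\begin{equation}\label{pareto}
\pm\big(V_i(0,y_n^\pm)-V_i^*(0)\big)\ge\frac{c\,\delta}{r}\qquad\text{for both }i=1,2 .
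\end{equation}
\end{itemize}
\end{theorem}

We use three classical facts about a smooth planar vector field on a compact, positively invariant rectangle (see \cite[Chapter 3]{P}). An $\omega$-limit set that contains no rest point is a periodic orbit (Poincar\'e--Bendixson). Every periodic orbit surrounds a rest point. There is no periodic orbit if the field, multiplied by some smooth function, has strictly negative divergence (Dulac).

\begin{proof}
All limits are taken as $(\delta,\rho)\to(0,0)$, and all inequalities are asserted for small $\delta$ and $\rho$. Note that $rD^2\to0$.

\smallskip
\emph{Step 1: the equations.} The integral $\int_{-\infty}^be^uh_2(u)du$ is at most $(1-\kappa)re^r<0$ at $b=r$. At $b=7r$ it is at least $e^{7r}(1-e^{-6r}-5r)>0$. Hence $r<b_0<7r$.

For $b>r$ we have $h_2(b)=1-\kappa r$. Writing $\zeta:=e^{(1+r)a}$, we obtain for $a<b$
\begin{equation}\label{FP}
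F=\frac{r(\kappa-P)}{1-\kappa r},\qquad P(a,b):=\frac{\int_a^b(e^u-\zeta e^{-ru})f_2'(u)\,du}{\zeta e^{-rb}+re^b}\ge0 .
\end{equation}
The integrand vanishes at $u=a$, so
\begin{equation}\label{Pa}
0<-P_a=\frac{(1+r)\zeta}{\zeta e^{-rb}+re^b}\Big(\int_a^be^{-ru}f_2'(u)du+Pe^{-rb}\Big)\le(1+r)\big(be^{rb}+P\big).
\end{equation}
The definition of $b_0$ says that $P(a,b_0)\to\kappa$ as $a\to-\infty$. Therefore
\begin{equation}\label{Fpos}
F_a>0\ \text{ for }b>r,\qquad F(a,b_0)>0\ \text{ for all }a<b_0 .
\end{equation}

For $b>r$, the formulas \eqref{der} give
\begin{equation}\label{Mb}
(1+F)\big(f_1'(b)-M_b\big)=f_1'(b)F+r\Pi+(\mu-T)N .
\end{equation}
After multiplication by $1+F$, the first equation in \eqref{ode} becomes $Ba'=\Gamma$, where
\begin{align*}
B&:=(1+F)M_a=S'(d)h_1(a)-MF_a,\\
\Gamma&:=r(1+2F)\Pi+F\big[(\mu-T)N+f_1'(b)F\big].
\end{align*}
Finally, $S'(t)=rS(t)+e^{-t}$. This gives $0<T<1$ and
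\begin{equation}\label{Nid}
N(a,b)=-rI_1(a,b)-\int_a^be^{u-b}h_1(u)\,du .
\end{equation}

\smallskip
\emph{Step 2: an invariant rectangle.} Write $a=z-D$ and $b=\delta q$, and let
\[
\cR:=\{-3\le z\le5,\ b_0/\delta\le q\le6e^5\}.
\]
In this step, convergence of functions means uniform convergence on $\cR$, together with first derivatives in $(z,q)$.

The numerator of $P$, divided by $\delta$, equals
\[
\int_0^q\big(e^{\delta v}-\zeta e^{-r\delta v}\big)dv-\frac1\delta\int_0^r\big(e^u-\zeta e^{-ru}\big)\big(1-f_2'(u)\big)du .
\]
The second term is $O(\rho)$ and does not depend on $q$. Also $\zeta/\delta=e^{z+r(z-D)}\to e^z$. Hence $P\to qe^{-z}$, with derivatives of every order. In particular $(a_*,b_*)\in\cR$ and $q_*:=b_*/\delta\to\kappa$.

In \eqref{alpha} we have $C(b_*-a_*)=1+O(rD)$ and $S(t)=1-e^{-t}+O(rD)$ on the range of integration. The integral of $|f_1'+1|$ over $[a_*,b_*]$ is $O(1)$. So $\alpha_1=D+O(1)>0$ and $r\alpha_1\to0$. Now $-f_1'\ge1$ on $(-\infty,-1]$, $-f_1'<-1$ on $[0,\infty)$, and $-f_1'$ is strictly decreasing in between. Thus $h_1$ has a single zero $\hat x_1\in(-1,0)$, and Assumption \ref{ass} holds.

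From the explicit formulas,
\[
h_1(a)\to k(z),\qquad S(d)\to1,\qquad S'(d)/\delta\to e^z,\qquad T\to0,\qquad F/r\to\kappa-qe^{-z}.
\]
On $\cR$ we have $I_1(a,b)=O(D)$ and $\int_a^be^u(k(u+D)-1)du=O(\delta D)$. By \eqref{Nid} and the choice of $\lambda$, the function $N$ therefore tends uniformly to $-1+2=1$. Its derivatives in $z$ and $q$ are $O(\delta)$ by \eqref{der}. Using \eqref{der} again, and $\Pi(a_*,b_*)=0$, we get
\[
N\to1,\qquad\Pi\to-\bar k(z),\qquad B/\delta\to e^zk(z),\qquad\Gamma/r\to\kappa-qe^{-z}-\bar k(z).
\]
So $M_a>0$ on $\cR$. In the variable $\tau=\rho y$, the vector field of \eqref{ode} converges in $C^1$ on $\cR$ to that of
\begin{equation}\label{lim}
\frac{dz}{d\tau}=\frac{\kappa-qe^{-z}-\bar k(z)}{e^zk(z)},\qquad\frac{dq}{d\tau}=\kappa-qe^{-z}.
\end{equation}

The field \eqref{lim} points strictly inwards on three sides of $\cR$:
\begin{itemize}
\item on $z=5$, because $\bar k(5)=6-e^{-5}>\kappa$;
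\item on $z=-3$, because $-\bar k(-3)\ge\Lambda+3$ and $qe^{3}\le6e^8<\Lambda$;
\item on $q=6e^5$, because $qe^{-z}\ge6>\kappa$.
\end{itemize}
The same is then true of \eqref{ode}. On the side $b=b_0$ we have $F>0$ by \eqref{Fpos}. Hence $\cR$ is positively invariant for \eqref{ode}.

\smallskip
\emph{Step 3: proof of (a).} We claim that $N(a_*,b)>0$ for all $b\ge b_0$. This holds at $b_0$ by Step 2. Up to a first zero of $N(a_*,\cdot)$, the function $I_1(a_*,\cdot)$ decreases, so $rI_1\le O(rD)$. At that zero, \eqref{der} would give $N_b=-h_1(b)-rI_1>0$, since $h_1(b)<-1$. This is a contradiction.

Thus $\Pi(a_*,\cdot)$ is strictly decreasing on $[b_0,\infty)$. By \eqref{der}, $\Pi(\cdot,b)$ is strictly decreasing on $(-\infty,\hat x_1]$. By \eqref{Fpos}, $\beta$ is increasing and $\beta>b_0$. So for $a<a_*$,
\[
\Pi(a,\beta(a))>\Pi(a_*,\beta(a))>\Pi(a_*,b_*)=0,
\]
and both inequalities are reversed for $a_*<a<\hat x_1$. Lemma \ref{lem:stop} now gives (a). In particular, $(a_*,b_*)$ is the only rest point in $\cR$.

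\smallskip
\emph{Step 4: small amounts of fuel.} Put $a_-:=-D-3$, $b_+:=6e^5\delta$ and
\[
\cR_0:=\{a\le a_-,\ b_0\le b\le b_+,\ F(a,b)\ge0\}.
\]
We show that $B>0$ and $\Gamma>0$ on $\cR_0$.

On this set $0\le P\le5$, so \eqref{FP} and \eqref{Pa} give $0\le F\le6r$ and $0<F_a\le6r$. Also $h_1(a)\ge\Lambda$ and $S'(d)\ge r/2$, so $N_a\ge r\Lambda/2$. In particular $N(a,b)\le N(a_-,b)\le2$, and hence $M\le2$. It follows that $B\ge r\Lambda/2-12r>0$.

At $a=a_-$ we have $\Pi\ge\Lambda>6|N|$ by Step 2. Since $S(d)\ge6S'(d)$ for $d\ge D$, we have $-\Pi_a\ge6|N_a|$ for $a\le a_-$. So $\Pi>6|N|$ on $\cR_0$. Using $|\mu-T|\le1$ and $f_1'(b)>0$, we conclude that $\Gamma\ge r\Pi-6r|N|>0$.

Next we solve the initial condition $M(a,b_0)=m_0$. By \eqref{Fpos}, the point $(a,b_0)$ lies in $\cR_0$ for all $a\le a_-$. So $M(\cdot,b_0)$ is strictly increasing on $(-\infty,a_-]$. It tends to $-\infty$ at $-\infty$, because $N_a\ge r\Lambda/2$. By \eqref{Nid},
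\[
N(a_-,b_0)-m_0=\int_{-\infty}^{a_-}e^{u-b_0}h_1(u)\,du-r\Pi(a_-,b_0)\ge\Lambda e^{-3-b_0}\delta-O(r)\ge\delta .
\]
For $a\in[a_-,\hat x_1]$ we have $N(a,b_0)\ge N(a_-,b_0)\in(0,2]$ and $0<F(a,b_0)\le6r$. Hence, for such $a$,
\[
M(a,b_0)\ge N(a_-,b_0)-12r>m_0 .
\]
So $M(\cdot,b_0)=m_0$ has exactly one root $a_0$ in $(-\infty,\hat x_1]$, and $a_0<a_-$.

\smallskip
\emph{Step 5: proof of (b).} Let $(a,b)$ solve \eqref{ode} from $(a_0,b_0)$. While it is in $\cR_0$, we have $a'>0$ and $\frac{d}{dy}F(a,b)\ge F_bF$. So $F$ stays positive and $b$ increases. The solution cannot reach $b=b_+$ in this phase, because $F(a,b_+)\le F(a_-,b_+)<0$.

On the compact set $\cR_0\cap\{a\ge a_0\}$, the speed $\Gamma/B$ is bounded away from zero. So $a$ reaches $a_-$ at a finite value of $y$, and from then on the solution stays in $\cR$. There $a'=O(\rho)$. Thus $a'>-1$ throughout, and $(a,b)$ is a reflecting profile on every $[0,\bar y]$.

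Conditions (i) and (ii) of Theorem \ref{thm:char} hold by construction. We have $I_1(a,b)=\alpha_1+\Pi>0$, since $\Pi>0$ on $\cR_0$, while $\Pi=O(1)$ on $\cR$ and $\alpha_1=D+O(1)$. Since $b\ge b_0>\hat x_2$, Lemma \ref{lem:sign} gives $I_2(b,a)\ge I_2(b_0,a)\ge0$. So $(a,b)$ is a reflecting equilibrium.

Conversely, in any reflecting equilibrium the lower barrier at $y=0$ is less than $\hat x_1$, by (iii) and Lemma \ref{lem:sign}. By Step 4, the equilibrium starts at $(a_0,b_0)$. Since $M_a>0$ along the solution constructed above, continuity and local uniqueness for \eqref{ode} show that the two curves never separate.

\smallskip
\emph{Step 6: proof of (c).} The Jacobian matrix of \eqref{lim} at $(0,\kappa)$ is
\[
\begin{pmatrix}\kappa/2-1&-1/2\\ \kappa&-1\end{pmatrix},
\]
with determinant $1$ and trace $\kappa/2-2$. By Step 2, the rest point of \eqref{ode} is a sink if $\kappa<4$ and a source if $\kappa>4$.

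The field \eqref{lim}, multiplied by $e^{2z}k(z)$, has divergence $e^z(\kappa-2k(z)-\bar k(z))$. On $[-3,5]$,
\[
2k(z)+\bar k(z)=3+z+e^{-z}+\Lambda\Big(2\chi(-1-z)-\int_{z\wedge(-1)}^{-1}\chi(-1-v)\,dv\Big)\ge4 .
\]
The last bracket is nonnegative because $\chi$ is nondecreasing and the interval of integration has length at most $2$.

If $\kappa<4$, the divergence is thus bounded away from zero and negative. By $C^1$ convergence, Dulac's criterion applies to \eqref{ode} on $\cR$. The $\omega$-limit set of $(a,b)$ must then contain the rest point. As this is a sink, $(a,b)$ converges to it. Convergence of the costs follows from \eqref{p} and \eqref{Vstar}.

\smallskip
\emph{Step 7: proof of (d).} Let $\kappa>4$. Take a positive definite quadratic form $Q$ whose derivative along the linearisation of \eqref{lim} is positive definite. By $C^1$ convergence there is $\varepsilon_0>0$, independent of $\delta$ and $\rho$, such that $Q(z,q-q_*)$ increases strictly along \eqref{ode} wherever $0<Q\le\varepsilon_0$. We may assume that the ellipse $\mathcal E:=\{Q(z,q-q_*)<\varepsilon_0\}$ lies in the interior of $\cR$. It contains a disc about $(0,\kappa)$ whose radius is independent of $\delta$ and $\rho$.

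The solution starts outside $\mathcal E$, so it never enters $\mathcal E$. Its $\omega$-limit set is therefore a periodic orbit. This orbit surrounds the only rest point, and hence all of $\mathcal E$. This gives \eqref{osc}.

When $(a(y),b(y))\in\cR$, we have $a(y)<0<b(y)$. So $V_i(0,y)=\Phi_i(z,q):=U_i(0;p_i,b)$, with $p_i$ given by \eqref{p}. Also $V_i^*(0)=\Phi_i(0,q_*)$. By \eqref{dU}, \eqref{Mb} and Step 2, uniformly on $\cR$,
\begin{align*}
\rho\,\partial_z\Phi_1&=-C(-b)M_a/\delta\to-e^zk(z), &\rho\,\partial_q\Phi_1&=C(-b)\big(f_1'(b)-M_b\big)+rMS(-b)\to1,\\
\rho\,\partial_z\Phi_2&=0,&\rho\,\partial_q\Phi_2&=C(-b)h_2(b)\to1 .
\end{align*}
Consequently, uniformly on $\cR$,
\[
\rho\big(\Phi_1-V_1^*(0)\big)\to q-\kappa-\int_0^ze^vk(v)\,dv,\qquad\rho\big(\Phi_2-V_2^*(0)\big)\to q-\kappa .
\]
The two limits vanish together only at $(0,\kappa)$. Since the solution avoids $\mathcal E$ and $1/\rho=\delta/r$, we obtain \eqref{gap}.

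The periodic orbit meets the line $z=0$ both above and below $\mathcal E$. At these points both limits equal $q-\kappa$. Each of them is a limit point of the solution, which gives \eqref{pareto} after decreasing $c$.
\end{proof}

\begin{remark}
By \eqref{Vstar}, $V_i^*(0)=O(1/r)$. For fixed $\delta$, the gaps in \eqref{gap} and \eqref{pareto} are therefore at least a fixed fraction of the total costs, uniformly as $r\to0$. The differential link of \cite{DF} also fails in the limit when $\kappa>4$. Indeed, $\partial_xV_2(0,y)=\kappa-I_2(b(y),0)$ is a strictly monotone function of $b(y)$, and $b(y)$ does not converge.
\end{remark}

\appendix
\section{Appendix}

\subsection{Costs of a reflecting profile}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
In any solution of \eqref{R1}--\eqref{R2}, the control $\nu$ increases only at times when $X\le a(Y)$, and $\xi$ increases only when $X=b(Y)$. Since $a<b$, at most one player acts at time zero, and the initial jump is determined.

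Afterwards the solution is built, and is forced, in alternating phases. We freeze $\xi$ and apply \eqref{R1} until $X=b(Y)$. We then freeze $\nu$ and apply \eqref{R2} until $X=a(Y)$. In each completed phase of the second kind, the path $\mu t+\sqrt2W_t$ oscillates by at least $\min(b-a)>0$. So the phases do not accumulate. Both controls are continuous on $(0,\infty)$, because $A^{-1}$ is continuous.

For the growth statement, let $g:=U_i'(\cdot\,;p,b)$. Then $(\partial_x+\theta)(\partial_x-\gamma)g=-f_i'$ and $(g'-\gamma g)(b)=-m_i-\gamma c_i$. Under \eqref{init}, it follows that
\[
(g'-\gamma g)(x)=-\int_{-\infty}^xe^{\theta(u-x)}f_i'(u)\,du .
\]
Since $g(x)=c_ie^{\gamma(x-b)}-\int_x^be^{\gamma(x-u)}(g'-\gamma g)(u)\,du$, the claimed bounds hold.

Equation \eqref{stj} is linear in $p_i$, with continuous coefficients and continuous integrators of bounded variation. So it has a unique solution. Take a starting point as in the lemma, so that there is no initial jump, and apply It\^o's formula to $e^{-rt}U_i(X_t;p_i(Y_t),b(Y_t))$.

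The measures $d\nu$, $d(p_i\circ Y)$ and $d(b\circ Y)$ are carried by $\{X=a(Y)\}$. By \eqref{dU} and \eqref{stj}, their joint contribution is $-e^{-rt}(\alpha_i-c_i)d\nu$. The contribution of $d\xi$ is $-e^{-rt}c_i\,d\xi$, and the remaining drift is $-e^{-rt}f_i(X_t)dt$.

The state stays in a compact set until the fuel runs out. After that it is a Brownian motion with drift reflected at $b(0)$, whose moments grow polynomially. By the growth statement, the stochastic integral is a martingale and the terminal term vanishes in expectation as $t\to\infty$. This gives the formula for $V_i$.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:sign}
Let $a<b$.
\begin{itemize}
\item[(1)] If $I_1(a,b)\ge0$, then $a<\hat x_1$ and $I_1(a,\cdot)\ge0$ on $[a,b]$.
\item[(2)] If $I_2(b,a)\ge0$, then $b>\hat x_2$ and $I_2(b,\cdot)\ge0$ on $[a,b]$.
\item[(3)] $I_2(b_0,\cdot)\ge0$ on $(-\infty,b_0]$.
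\end{itemize}
\end{lemma}

\begin{proof}
If $a\ge\hat x_1$, the integral defining $I_1(a,b)$ is negative. So in (1) we have $a<\hat x_1$, and the same integral shows that $I_1(a,\cdot)\ge0$ on $[a,\hat x_1]$. If $b>\hat x_1$, then $\cL I_1(a,\cdot)\le0$ on $[\hat x_1,b]$, with nonnegative boundary values. The maximum principle completes (1). Part (2) is symmetric.

For $x\le b_0$, the definition of $b_0$ gives
\[
I_2'(b_0,x)-\gamma I_2(b_0,x)=\int_{b_0}^xe^{\theta(u-x)}h_2(u)\,du=\int_{-\infty}^xe^{\theta(u-x)}h_2(u)\,du\le0 .
\]
So $e^{-\gamma x}I_2(b_0,x)$ is nonincreasing on $(-\infty,b_0]$. It vanishes at $b_0$, which proves (3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
We treat player 1; the argument for player 2 is symmetric. Let $g$ solve $\cL g=f_1'$ on $\RR$, with $g(a_*)=\alpha_1$ and $g(b_*)=0$. On $[a_*,b_*]$ this is her cost under the two entry times. If she uses a threshold $a<b_*$ instead, her cost at $x\in(a\vee a_*,b_*)$ is
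\[
g(x)+\big(\alpha_1-g(a)\big)\frac{S(x-b_*)}{S(a-b_*)} .
\]
In equilibrium, $\alpha_1-g$ thus has a local minimum equal to $0$ at $a_*$. Hence $\alpha_1-g=I_1(a_*,\cdot)$, and evaluation at $b_*$ gives the first equation in \eqref{sf}.

Conversely, assume that equation. By Lemma \ref{lem:sign}, $a_*<\hat x_1$, and the function $v(x):=\alpha_1-I_1(a_*,x\vee a_*)$ satisfies $v\le\alpha_1$ on $(-\infty,b_*]$. There it is bounded and $C^1$, with a bounded, piecewise continuous second derivative. It also satisfies $v(b_*)=0$ and $\cL v-f_1'=h_1\mathbf 1_{\{x<a_*\}}\ge0$ almost everywhere.

By It\^o's formula, for $x<b_*$ every stopping time costs her at least $v(x)$, and the entry time into $(-\infty,a_*]$ costs exactly $v(x)$. For $x\ge b_*$ her cost is zero whatever she does.
\end{proof}

\end{document}
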